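# Near-Optimal Robust Direct Preference Optimization from Feature Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Flipping an $\varepsilon$ fraction of the preference labels can move log-linear Direct Preference Optimization (DPO) by order $\sqrt\varepsilon$. Recent defenses trim or downweight pairs using scores computed from the features alone. We show that a different pre-computation achieves nearly linear error, at a cost governed by the entropy of the features. Our method, Instrumented Robust-DPO, uses a convex program to replace the vector through which each flip acts. If the $d$-dimensional features carry $\alpha$ nats per dimension, its error is $O(\sqrt{q/\alpha}\,\varepsilon^{1-1/q})$ for every even $q$. It runs in polynomial time on $d/\varepsilon^2$ labels and $\tilde O(d^{q/2})$ unlabeled pairs. It needs no higher-moment condition, no generative model of the features, and no knowledge of the attack budget. The proof rests on a coupling theorem: every incompressible random vector has a subgaussian instrument, and under bounded covariance the converse holds. We also show that every label-blind reweighting can be held at error $\sqrt\varepsilon$, and that our trade-off between data and robustness is optimal among statistical query algorithms.

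## 1 Introduction

Offline Reinforcement Learning from Human Feedback (RLHF) fits a policy to a fixed set of pairwise comparisons. DPO (Rafailov et al., 2023) does this by minimizing a logistic loss, which is convex for log-linear policies.

The labels are a point of attack. Yang, Xu and Lai (2026a) observed that flipping a label shifts the DPO gradient by the feature difference of that pair, whatever the current parameter, and they built targeted attacks on this fact. The same authors (2026b) then used it for defense. They rank pairs by the length of the shift and suppress the longest.

This raises the question of how much robustness can be prepared before any label is read. Normalize the features to have unit scale in every direction. The guarantee for trimming is then of order $\varepsilon\sqrt d$. Undefended DPO has error $O(\sqrt\varepsilon)$, while an exponential-time estimator has error $O(\varepsilon)$. Known efficient methods that beat $\sqrt\varepsilon$ without a factor of $d$ assume bounded higher moments in every direction. That assumption excludes a rare attribute that strongly activates one feature direction, which is exactly what an attacker would exploit.

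We show that the moment assumption can be replaced by entropy. A weight can only shorten the vector through which a flip acts. We also change its direction, replacing each feature difference $v_i$ by an *instrument* $z_i$. Instruments must correlate with the features and have light tails. We prove that they exist whenever the features cannot be compressed, however heavy the tails of the features are, and that convex programming finds them.

**Main contributions:** (1) We propose Instrumented Robust-DPO, which comes with a pre-computable error certificate on any dataset (Theorem 3.1). (2) We prove that feature entropy is sufficient for a subgaussian instrument to exist, and necessary under bounded covariance (Theorem 3.2, Proposition 3.3). (3) We obtain error $\varepsilon^{1-1/q}/\sqrt\alpha$ in polynomial time (Theorem 3.4). The theorem applies to every anti-concentrated feature distribution and is dimension-free when $\alpha$ is constant. (4) We prove lower bounds for reweighting, for statistical query algorithms, and for the dependence of instruments on $\alpha$ (Section 4).

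**Additional related work:** Appendix A compares our results with robust RLHF and robust regression, and credits the tools we use.

## 2 Problem Formulation

### 2.1 Offline RLHF and Log-linear DPO

We measure the parameter from the reference policy, so $\pi_\theta(y\mid x)\propto\pi_{\rm ref}(y\mid x)e^{\langle\theta,\psi(x,y)\rangle}$ with $\|\psi\|\le1$. The learner holds a *pool* of $N$ i.i.d. triples $(x_i,y_i,y_i')$, with feature differences
$$v_i=\beta\big(\psi(x_i,y_i)-\psi(x_i,y_i')\big)\in\mathbb R^d .$$
The label $o_i\in\{0,1\}$ records whether $y_i$ is preferred. The DPO loss of the pair is $\ell(\langle\theta,v_i\rangle,o_i)$, where $\ell(t,o)=\log(1+e^t)-ot$. A flip therefore shifts the gradient by $\pm v_i$. Write $\sigma(t)=1/(1+e^{-t})$.

**Assumption 2.1 (Bradley–Terry labels with bounded rewards).** Given the pool, the clean labels are independent with $\Pr(o_i=1)=\sigma(\langle\theta^\star,v_i\rangle)$. Also $|\langle\theta^\star,v\rangle|\le B$ almost surely, for a known $B$.

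We quantify entropy through mutual information $I(\cdot\,;\cdot)$, measured in nats.

**Definition 2.2 (Spread).** Let $\rho>0$ and $\alpha,p\in(0,1]$. The vector $v$ is *$(\rho,\alpha,p)$-spread* if, for all $1\le k\le d$, all orthonormal $e_1,\dots,e_k$, and every random $a\in\mathbb R^k$ with $I(v;a)\le\alpha k$,
$$\Pr\Big(\sum_{j\le k}|\langle e_j,v\rangle-a_j|>\rho k\Big)\ge p .$$

Thus $\alpha$ nats per coordinate do not suffice to describe a projection of $v$ to accuracy $\rho$. The definition places no upper bound on any moment.

Throughout, $c$ and $C$ are absolute constants, and $C_B$ depends only on $B$.

**Lemma 2.3 (Examples).**

(a) Let $\gamma\in(0,1]$. Suppose $\Pr(\sum_{j\le k}|\langle e_j,v\rangle-a_j|\le\rho k)\le e^{-\gamma-4\alpha k}$ for all orthonormal $e_1,\dots,e_k$ and all deterministic $a$. Then $v$ is $(\rho,\alpha,\gamma/8)$-spread.

(b) If every $k$-dimensional marginal of $v$ has density at most $D^k$, then $v$ is $(c/D,1/4,1/8)$-spread.

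(c) If $\Pr(|\langle e,v\rangle-t|>\rho_0)\ge p_0$ for all unit $e$ and real $t$, then $v$ is $(\rho_0p_0/2,\ p_0/(16d),\ p_0/32)$-spread.

(d) If the law of $v$ has a $(\rho,\alpha,p)$-spread mixture component of weight $w$, then $v$ is $(\rho,w\alpha,wp)$-spread.

Part (b) covers independent coordinates with bounded densities (Rudelson and Vershynin, 2015) and all isotropic log-concave laws (Klartag and Lehec, 2025). Its hypothesis survives the addition of any independent vector. By (d), a constant fraction of such pairs is enough. By (c), ordinary anti-concentration already gives $\alpha$ of order $1/d$.

### 2.2 Budgeted Label-Flip Attack and Robust Defense

A uniformly random set $S\subseteq[N]$ of size $n$ is labeled. This can be arranged by shuffling i.i.d. labeled and unlabeled pairs together, and $n=N$ is allowed.

The attacker sees the pool, $S$, the clean labels and the defense. It flips the labels on a set $A\subseteq S$ with $|A|\le K=\varepsilon n$, producing labels $\tilde o_i$. The defender knows neither $A$ nor $K$, and aims to recover $\theta^\star$, the population solution of clean DPO.

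We write $P_N$ and $P_S$ for averages over $[N]$ and $S$, and set
$$\hat\Sigma=P_N\,vv^\top,\qquad \bar\varepsilon=\varepsilon+\sqrt{d/n},\qquad \Theta=\{\theta:|\langle\theta,v_i\rangle|\le B\text{ for all }i\le N\}.$$
We assume $\bar\varepsilon\le1$.

## 3 Methods

Let $\theta_0$ minimize the attacked DPO loss over $\Theta$. Given instruments $Z=(z_1,\dots,z_N)$ computed from the features, we take one correction step:
$$\hat\theta=\theta_0+P_S\big[z\,h(\langle\theta_0,v\rangle,\tilde o)\big],\qquad h(t,o)=\frac{o-\sigma(t)}{\sigma'(t)}. \tag{1}$$

### 3.1 Error Decomposition

Separating clean labels from flips gives
$$\hat\theta-\theta^\star=\underbrace{\theta_0-\theta^\star+P_S\big[z\,h(\langle\theta_0,v\rangle,o)\big]}_{\text{error left by a clean correction}}+\underbrace{\frac1n\sum_{i\in A}\frac{\tilde o_i-o_i}{\sigma'(\langle\theta_0,v_i\rangle)}\,z_i}_{\text{effect of the flips}} .$$
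The first term cancels to first order when $P_Nzv^\top\approx I$. In the second term, flips act through $z_i$ rather than $v_i$. That term is small when the $z_i$ have light tails in every direction.

### 3.2 Instrumented Robust-DPO

Fix an even $q\ge2$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on homogeneous degree-$q$ polynomials in $\omega\in\mathbb R^d$ such that $\tilde{\mathbb E}\|\omega\|^q=1$ and $\tilde{\mathbb E}R^2\ge0$ for every homogeneous $R$ of degree $q/2$. Define
$$M(Z)=\max_{\tilde{\mathbb E}}\big(P_N\tilde{\mathbb E}\langle z,\omega\rangle^q\big)^{1/q},\qquad 
\Phi(Z)=M(Z)+\Big(\frac Nd\Big)^{1/4}\big\|(P_Nzv^\top-I)\hat\Sigma^{-1/2}\big\|_{\rm op}.$$
Evaluation at a unit vector $w$ is a pseudo-expectation, so
$$P_N\langle z,w\rangle^q\le M(Z)^q. \tag{2}$$

Instrumented Robust-DPO minimizes the convex function $\Phi$ to within a factor of 2 and then applies (1). Appendix B shows that this takes time polynomial in $N$, $d^q$ and the input length.

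**Theorem 3.1 (Pre-computable certificate).** Under Assumption 2.1, fix any pool with $\hat\Sigma\succ0$ and any $Z$. With probability at least $0.95$ over $S$ and the clean labels, simultaneously for all attacks with at most $\varepsilon n$ flips,
$$\|\hat\theta-\theta^\star\|\le C_B\,\Phi(Z)\,\bar\varepsilon^{\,1-1/q}.$$

It remains to show that $\Phi$ can be made small when the features have heavy tails.

### 3.3 Instruments from Entropy

Call $b$ a *rotated sign vector* if $b=Or$, where $r$ is uniform on $\{\pm1\}^d$ and $O$ is an independent random orthogonal matrix taking finitely many values. Such a vector satisfies $\mathbb Ee^{\langle w,b\rangle}\le e^{\|w\|^2/2}$.

**Theorem 3.2 (Coupling).** Let $v$ be integrable and $(\rho,\alpha,p)$-spread. Let $\mathcal E$ be an event determined by $v$ with $\Pr(\mathcal E)\ge1-p/2$. Then $v$ can be coupled with a rotated sign vector $b$ so that
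$$\mathbb E[b\,v^\top\mathbf 1_{\mathcal E}]=sI,\qquad s=p\rho\sqrt\alpha/4 .$$

By duality it suffices to treat one orthonormal basis at a time. We then reveal the coordinates of $v$ in order, each through a noisy bit indicating whether it exceeds its current conditional median. The bits are exactly uniform. They carry too little information for the medians to predict $v$, so on average each new bit correlates with its coordinate.

The hypothesis cannot be weakened qualitatively.

**Proposition 3.3 (Converse).** Suppose $\mathbb Evv^\top\preceq I$. Suppose some $z$ satisfies $\mathbb Ezv^\top=sI$ with $s>0$, and $\mathbb Ee^{\langle w,z\rangle}\le e^{\|w\|^2/2}$ for all $w$. Then $v$ is $(2^{-10}s^4,2^{-17}s^6,2^{-17}s^6)$-spread.

### 3.4 Parameter and Policy Guarantees

**Theorem 3.4 (Robustness of Instrumented Robust-DPO).** Let Assumption 2.1 hold, let $v$ be $(\rho,\alpha,p)$-spread, and put $\Lambda=1+\log(16d\beta^2/(p\rho^2))$. Suppose
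$$N\ge Cq\,p^{-2}\Lambda^4\,d^{q/2}.$$
Then with probability at least $0.9$, simultaneously for all attacks with at most $\varepsilon n$ flips,
$$\|\hat\theta-\theta^\star\|\le\frac{C_B\sqrt q}{p\rho\sqrt\alpha}\Big(\varepsilon+\sqrt{d/n}\Big)^{1-1/q}.$$

The algorithm uses none of $\varepsilon,\rho,\alpha,p$. The norm bound on the features enters only through the logarithm $\Lambda$. Taking $n\ge d/\varepsilon^2$ makes the sampling term at most $\varepsilon$, and the rest of the pool can be unlabeled. The choice $q=2\lceil\log(1/\varepsilon)\rceil$ gives the rate $\varepsilon\sqrt{\log(1/\varepsilon)}$ in quasi-polynomial time.

**Corollary 3.5 (Policy deviation).** On the same event, for every prompt $x$,
$$D_{\rm KL}\big(\pi_{\hat\theta}(\cdot\mid x)\,\|\,\pi_{\theta^\star}(\cdot\mid x)\big)\le \frac{C_B\,q\,\lambda_x}{p^2\rho^2\alpha}\,\bar\varepsilon^{\,2-2/q}.$$
Here $\lambda_x\le1$ is the maximum of $\|\mathrm{Cov}_{\pi_\theta(\cdot\mid x)}\psi\|_{\rm op}$ over the segment from $\hat\theta$ to $\theta^\star$.

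### 3.5 Repeated Annotation

If the defender may choose the pairs and have each one annotated several times independently, no entropy is needed.

**Proposition 3.6.** Under Assumption 2.1, fix any pool and let $n\ge Cd\log(2d)$. There is a polynomial-time defense that requests at most $3n$ labels in one batch. With probability $0.9$, for all attacks with at most $K$ flips, its output satisfies
$$P_N|\langle\hat\theta-\theta^\star,v\rangle|\le C_B\Big(K/n+\sqrt{d\log(2d)/n}\Big).$$

## 4 Lower Bounds

We return to one label per pair, and first record the benchmark without computational limits.

**Proposition 4.1.** Let Assumption 2.1 hold, let $v$ be $(\rho,\alpha,p)$-spread, and let $n\ge Cd/p^2$. Some estimator has error at most $C_B\bar\varepsilon/(p\rho)$ against all attacks, with probability $0.9$.

Order $\varepsilon$ is unavoidable. For $v$ uniform on $[-1,1]$, flipping each label with probability at most $\varepsilon/4$ turns the data of $\theta^\star=0$ into those of $\theta^\star=\varepsilon$.

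**Theorem 4.2 (Reweighting).** Let $\varepsilon\le1/2$ and $d=\lceil2/\varepsilon\rceil$. There is a $(c,c,c)$-spread instance with $\theta^\star=0$ on which the following holds with probability $0.9$, for every $n\ge Cd\log d$. For all normalized weights $w_i\ge0$ and all $\lambda\ge0$ chosen without reading the labels, some attack with at most $\varepsilon n$ flips forces every minimizer of
$$\sum_{i\in S}w_i\,\ell(\langle\theta,v_i\rangle,\tilde o_i)+\tfrac\lambda2\|\theta\|^2$$
to have error at least $\sqrt\varepsilon/(56(1+\lambda))$.

This covers the Trim-$K$ and Soft-Trim-$K$ objectives of Yang, Xu and Lai (2026b), their regularized forms, and every other choice of scores.

The oracle $\mathrm{VSTAT}(m)$ of Feldman et al. (2017) models estimation from $m$ samples. Given a $[0,1]$-valued query with mean $\mu$, it returns $\mu$ to within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$.

**Theorem 4.3 (Statistical queries).** Fix an even $q\ge2$, $\delta\in(0,1)$ and $\varepsilon\le\varepsilon_0(q)$. Let $\nu=\delta/(2q+4)$ and let $d$ be large. Consider an algorithm making at most $e^{d^\nu}$ queries to $\mathrm{VSTAT}(d^{q/2+1-\delta})$ on the attacked distribution of $(v,\tilde o)$. There are a $(c,c,c)$-spread instance with $B=1$, an attack with flip probability at most $\varepsilon/4$, and a valid oracle for which its error is at least $c_q\varepsilon^{1-1/q}$ with probability $1-o(1)$.

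Theorems 3.4 and 4.3 match. Take constant spread parameters, fixed small $\varepsilon$, and $N=d^a$ with $a>1$ not an integer. As $d\to\infty$, our defense has error of order
$$\varepsilon^{\,1-1/(2\lfloor a\rfloor)},$$
and no efficient statistical query algorithm does better, even if the whole pool is labeled.

Finally, instruments cannot avoid the factor $1/\sqrt\alpha$.

**Proposition 4.4.** Let $m$ divide $d$. There is an isotropic $(c,c/m,c)$-spread $v$ with the following property. Every $z$ with $\mathbb Ezv^\top=I$ satisfies $\|\mathbb E[z\mid\mathcal A]\|\ge\sqrt m$ for some event $\mathcal A$ determined by $v$ with $\Pr(\mathcal A)\ge1/(4m)$.

At $\theta^\star=0$ and $\varepsilon\le1/(8m)$, flips placed inside $\mathcal A$ therefore move the correction by order $\varepsilon\sqrt m$.

## 5 Conclusion

A defense prepared without labels can reduce the effect of label flips from $\sqrt\varepsilon$ to nearly $\varepsilon$. It must redirect the flips rather than reweight them, and feature entropy is what makes this possible.

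Our guarantees assume Bradley–Terry labels and log-linear policies, and $C_B$ is exponential in $B$. The convex program is large for $q\ge4$, and we report no experiments. For low-entropy features with one label per pair, we do not know whether some other efficient defense achieves dimension-free error $\varepsilon^{1-\delta}$.

## A Introduction: Additional Related Work

### A.1 Robust RLHF

The bounds of Yang, Xu and Lai (2026b) are deterministic and hold along the training trajectory. Ours use the Bradley–Terry model and concern the final parameter. Mandal et al. (2024) obtain a nearly linear rate that degrades with a uniform coverage constant, and square-root rates under weaker coverage. Weng, He and Zhou (2026) obtain a linear rate for general policy classes when the corrupted positions are random. Our attacker chooses the positions.

### A.2 Robust Regression

Klivans, Kothari and Meka (2018), Pensia, Jog and Loh (2020) and Bakshi and Prasad (2021) obtain rates that improve with the number of bounded moments of the covariates. They also allow corrupted covariates, which we do not. Diakonikolas et al. (2026) study corrupted responses with clean covariates and prove computational barriers. Adil et al. (2026) study subquadratic sample sizes. The hypothesis of Lemma 2.3(b) is the small-ball assumption of Mendelson and Paouris (2019), who use it for stable point separation.

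### A.3 Sources of the Tools

Estimator (1) combines bounded-influence regression (Krasker and Welsch, 1982) with debiasing by a convex program (Javanmard and Montanari, 2014). The relaxation $M$ is the certifiable moment bound of Kothari, Steinhardt and Steurer (2018). Diakonikolas et al. (2025) showed that all subgaussian laws admit such certificates.

The median bits in Theorem 3.2 resemble Horstein's (1963) feedback scheme and the Knothe–Rosenblatt coupling. The reduction to one basis is the trace duality used for projection constants. Lemma C.2 is a form of the outlier removal of Dunagan and Vempala (2004). Proposition 3.3 uses the information bound of Russo and Zou (2016), Proposition 4.1 follows Yatracos (1985), and Theorem 4.3 adapts the hidden-direction method of Diakonikolas, Kane and Stewart (2017).

## B Methods: Algorithm Details

**Algorithm 1 (Instrumented Robust-DPO).** The inputs are the shuffled pool, the observed labels, $B$ and $q$.

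1. From the features alone, compute $Z$ with $\Phi(Z)\le2\min\Phi$.
2. Minimize the observed DPO loss over $\Theta$ to obtain $\theta_0$.
3. Return $\hat\theta$ from (1).

For each pseudo-expectation, the map $z\mapsto\tilde{\mathbb E}\langle z,\omega\rangle^q$ is nonnegative. It is also convex, because its second derivative in direction $w$ is
$$q(q-1)\,\tilde{\mathbb E}\big[(\langle z,\omega\rangle^{q/2-1}\langle w,\omega\rangle)^2\big]\ge0 .$$
The $q$-th root of a nonnegative, convex, $q$-homogeneous function is a seminorm. Hence $M$ and $\Phi$ are convex.

A semidefinite program over trace-one matrices of order $d^{q/2}$ gives the value and a subgradient of $M$. By (2), $P_N\|z\|^2\le d\,\Phi(Z)^2$, so the value at $z_i=\hat\Sigma^{-1}v_i$ bounds the search region. Also
$$1\le\|P_Nzv^\top\|_{\rm op}+\|P_Nzv^\top-I\|_{\rm op}\le2\beta\,\Phi(Z),$$
so additive accuracy $1/(2\beta)$ gives a factor of 2. The ellipsoid method therefore carries out step 1 in polynomial time.

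## C Methods: Supporting Lemmas

We use two standard facts.

**(DV)** The Donsker–Varadhan inequality states that $\mathbb EF(X,Y)\le I(X;Y)+\log\mathbb Ee^{F(X,Y')}$, where $Y'$ is a copy of $Y$ independent of $X$.

**(MB)** Let $(y_i,y_i')$ be i.i.d. pairs of vectors in $\mathbb R^D$. Suppose each vector has squared norm at most $\tau$, where $\tau\ge1$, and second-moment matrix $\preceq I$. If $N\ge\tau\log(2D)$, then with probability $0.99$,
$$\|P_Nyy'^\top-\mathbb Eyy'^\top\|_{\rm op}\le C\sqrt{\tau\log(2D)/N}.$$
This is a case of the matrix Bernstein inequality (Tropp, 2012).

**Lemma C.1 (Uniform deviation).** Fix the pool and $Z$, and write $\Phi=\Phi(Z)$. Let $G(\zeta,t,o)$ be $L$-Lipschitz in $(\zeta,t)\in\mathbb R\times[-B,B]$, with $G(0,0,o)=0$. Evaluate $G$ at $(\langle w,z_i\rangle/\Phi,\langle\theta,v_i\rangle,o_i)$. Then
$$\mathbb E\sup_{\|w\|\le1,\ \theta\in\Theta}|P_SG-P_N\mathbb E_oG|\le CL(1+B)\sqrt{d/n}.$$

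**Lemma C.2 (Bounded leverage).** Let $v$ be $(\rho,\alpha,p)$-spread with $\|v\|\le2\beta$, and put $\tau=4d\Lambda/p$. There is an event $\mathcal E$ determined by $v$, with $\Pr(\mathcal E)\ge1-p/4$, such that
$$\Gamma:=\mathbb E[vv^\top\mathbf 1_{\mathcal E}]\succeq\tfrac12p\rho^2I\qquad\text{and}\qquad v^\top\Gamma^{-1}v\le\tau\ \text{ on }\mathcal E .$$

**Lemma C.3 (Moments of sign vectors).** Let $b_1,\dots,b_N$ be i.i.d. rotated sign vectors with $N\ge Cq\,d^{q/2}\log(2d)$. Then $M(b_1,\dots,b_N)\le3\sqrt q$ with probability $0.99$.

## D Methods: Proofs of Theoretical Results

### D.1 Proof of Lemma C.1

Generate clean labels for the whole pool, and split the deviation into $P_SG-P_NG$ and $P_N(G-\mathbb E_oG)$.

For the first part, condition on the labels. The expectation of a convex function of a sample sum can only increase if sampling is done with replacement (Hoeffding, 1963; Gross and Nesme, 2010). Symmetrization then bounds both parts by Rademacher averages, over $n$ uniform indices and over all $N$ indices respectively.

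The class contains the zero function, so absolute values cost a factor of 2. Maurer's (2016) inequality bounds the Rademacher average of an $L$-Lipschitz function of two coordinates by $\sqrt2L$ times the sum of the Rademacher averages of the coordinates.

The first coordinate contributes at most $\sqrt{d/n}$, since $P_N\|z\|^2\le d\Phi^2$. The second contributes at most $B\sqrt{d/n}$, since $\|\hat\Sigma^{1/2}\theta\|\le B$ and $P_N\|\hat\Sigma^{-1/2}v\|^2=d$. ∎

### D.2 Proof of Lemma C.2

Let $\mathcal E_0$ be the whole space, and define
$$\Gamma_t=\mathbb E[vv^\top\mathbf 1_{\mathcal E_t}],\qquad \mathcal E_{t+1}=\mathcal E_t\cap\{v^\top\Gamma_t^{-1}v\le\tau\}.$$
Whenever $\Pr(\mathcal E_t^c)\le p/2$, Definition 2.2 with $k=1$ and $a=0$ gives $\Gamma_t\succeq\frac12p\rho^2I$.

We show by induction that $\Pr(\mathcal E_t^c)\le p/4$. By Markov's inequality, one step removes mass at most $d/\tau\le p/4$. So the lower bound also holds for $\Gamma_{t+1}$. Concavity of $\log\det$ gives
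$$\log\det\Gamma_{t+1}-\log\det\Gamma_t\le\mathrm{tr}\,\Gamma_t^{-1}(\Gamma_{t+1}-\Gamma_t)\le-\tau\Pr(\mathcal E_t\setminus\mathcal E_{t+1}).$$
Sum over the steps and use $\Gamma_0\preceq4\beta^2I$. This yields $\Pr(\mathcal E_{t+1}^c)\le d\Lambda/\tau=p/4$.

Take $\mathcal E=\bigcap_t\mathcal E_t$. Since $\Gamma_t\to\Gamma\succ0$, both claims pass to the limit. ∎

### D.3 Proof of Lemma C.3

Let $\phi=b^{\otimes q/2}$ and $H=\mathbb E\phi\phi^\top$. Applying (MB) to $(H+I)^{-1/2}\phi$ gives $P_N\phi\phi^\top\preceq2(H+I)$.

For every pseudo-expectation, $\tilde{\mathbb E}\langle b,\omega\rangle^q=\phi^\top Q\phi$, where $Q$ is its moment matrix, $Q\succeq0$ and $\mathrm{tr}\,Q=1$. Hence
$$P_N\tilde{\mathbb E}\langle b,\omega\rangle^q\le2+2\,\mathbb E\tilde{\mathbb E}\langle b,\omega\rangle^q .$$
For a standard Gaussian $g$, we have $\mathrm{sign}(g)=\sqrt{\pi/2}\,\mathbb E[g\mid\mathrm{sign}(g)]$. By the convexity shown in Appendix B and rotation invariance,
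$$\mathbb E\tilde{\mathbb E}\langle b,\omega\rangle^q\le(\pi/2)^{q/2}\,\mathbb E\tilde{\mathbb E}\langle g,\omega\rangle^q=(\pi/2)^{q/2}(q-1)!! .$$
Taking $q$-th roots finishes the proof. ∎

### D.4 Proof of Lemma 2.3

(a) Let $a$ be random with $I(v;a)\le\alpha k$. Let $\mathcal F$ be the event in Definition 2.2, and put $\lambda=\gamma+4\alpha k$. If $a$ is replaced by an independent copy, $\mathcal F^c$ has probability at most $e^{-\lambda}$. Applying (DV) to $-(\lambda+1)\mathbf 1_{\mathcal F}$ gives
$$-(\lambda+1)\Pr(\mathcal F)\le\frac\lambda4+\log\big(e^{-\lambda}+(1-e^{-\lambda})e^{-\lambda-1}\big)\le\frac\lambda4-\lambda+\frac\lambda e\le-\frac\lambda4 .$$
So $\Pr(\mathcal F)\ge\gamma/8$.

(b) An $\ell_1$-ball of radius $\rho k$ in $\mathbb R^k$ has volume at most $(2e\rho)^k$. For $\rho=1/(2e^3D)$, its probability is at most $e^{-2k}\le e^{-1-k}$. Apply (a).

(c) The fraction of indices with $|\langle e_j,v\rangle-a_j|>\rho_0$ has mean at least $p_0$. It is therefore at least $p_0/2$ with probability at least $p_0/2$. Apply (a), using $1-p_0/2\le\exp(-p_0/4-p_0k/(4d))$.

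(d) Generate the component indicator $\chi$ from $v$, independently of $a$ given $v$. Then $I(v;a)\ge I(v;a\mid\chi)\ge w\,I(v;a\mid\chi=1)$. Apply the definition conditionally on $\chi=1$. ∎

### D.5 Proof of Theorem 3.1

Let $T=\bar\varepsilon^{-1/q}\ge1$, and write $[\zeta]$ for $\zeta$ clipped to $[-T,T]$. Apply Lemma C.1 and Markov's inequality to
$$G_1=\ell(t,o)-\log2,\qquad G_2=[\zeta]\,h(t,o),\qquad G_3=(|\zeta|-T)_+ .$$
With probability $0.95$, their uniform deviations are at most $C_B\bar\varepsilon$, $C_BT\bar\varepsilon$ and $C_B\bar\varepsilon$ respectively. This event does not involve the attack. Work on it, fix any attack, and put $u=\theta^\star-\theta_0$.

*First stage.* On $\Theta$, the flips change the average loss by at most $\varepsilon B$. The function $P_N\mathbb E_o\ell$ has zero gradient at $\theta^\star\in\Theta$, and its Hessian on $\Theta$ is at least $\sigma'(B)\hat\Sigma$. Optimality of $\theta_0$ and the bound for $G_1$ give
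$$P_N\langle u,v\rangle^2\le C_B\bar\varepsilon. \tag{3}$$

*Correction.* Fix a unit vector $w$. Let $\zeta_i=\langle w,z_i\rangle/\Phi$ and $t_i=\langle\theta_0,v_i\rangle$. By (2),
$$P_N(|\zeta|-T)_+\le T^{1-q}=T\bar\varepsilon. \tag{4}$$
We have $|h|\le C_B$. Taylor's theorem gives $|\mathbb E_oh(t_i,o_i)-\langle u,v_i\rangle|\le C_B\langle u,v_i\rangle^2$, where $t_i$ is held fixed in the expectation.

Each step below changes the value by at most $C_BT\bar\varepsilon$:
$$\begin{aligned}
P_S\,\zeta h(t,\tilde o)&\approx P_S\,[\zeta]h(t,\tilde o)&&\text{by (4) and the bound for }G_3,\\
&\approx P_S\,[\zeta]h(t,o)&&\text{since }|A|\le\varepsilon n,\\
&\approx P_N\,[\zeta]\,\mathbb E_oh(t,o)&&\text{by the bound for }G_2,\\
&\approx P_N\,[\zeta]\langle u,v\rangle&&\text{by (3)},\\
&\approx P_N\,\zeta\langle u,v\rangle&&\text{by (4) and }|\langle u,v\rangle|\le2B .
\end{aligned}$$
By the definition of $\Phi$, inequality (3), and $(d/N)^{1/4}\le\sqrt{\bar\varepsilon}$,
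$$\big|\Phi\,P_N\zeta\langle u,v\rangle-\langle w,u\rangle\big|\le(d/N)^{1/4}\,\Phi\,\|\hat\Sigma^{1/2}u\|\le C_B\Phi\bar\varepsilon .$$
Therefore
$$\langle w,\hat\theta-\theta^\star\rangle=\Phi\,P_S\zeta h(t,\tilde o)-\langle w,u\rangle\le C_B\Phi T\bar\varepsilon .$$
This holds for every unit $w$, which proves the theorem. ∎

### D.6 Proof of Theorem 3.2

Let $\mathcal C$ be the set of matrices $\mathbb E[bv^\top\mathbf 1_{\mathcal E}]$ over all couplings of $v$ with a rotated sign vector. Mixing couplings shows that $\mathcal C$ is convex. We claim that for every $d\times d$ matrix $W$,
$$\sup_{Y\in\mathcal C}\langle W,Y\rangle\ge2s\|W\|_*, \tag{5}$$
where $\|\cdot\|_*$ is the nuclear norm.

Given (5), separation shows that the closure of $\mathcal C$ contains the operator-norm ball of radius $2s$. A convex set in finite dimension contains the interior of its closure. So $sI\in\mathcal C$, as required.

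To prove (5), take a singular value decomposition $W=\sum_j\lambda_jf_je_j^\top$ with $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}=0$. Put $X_j=\langle e_j,v\rangle$, and generate signs $r_1,\dots,r_d$ in order:

1. Let $m_j=m_j(r_{<j})$ be a median of $X_j$ given $\mathcal E$ and $r_{<j}$.
2. On $\mathcal E$, put $t_j=\mathrm{sign}(X_j-m_j)$. Give ties a value in $[-1,1]$ that makes $\mathbb E[t_j\mid\mathcal E,r_{<j}]=0$. Off $\mathcal E$, put $t_j=0$.
3. Given $v$ and $r_{<j}$, draw $r_j\in\{\pm1\}$ with mean $\sqrt\alpha\,t_j$.

Each $r_j$ is unbiased given $r_{<j}$ and $\mathbf 1_{\mathcal E}$. Hence $r$ is uniform, and $b=\sum_jr_jf_j$ is a rotated sign vector. Since $\mathbb E[t_jm_j]=0$,
$$\mathbb E[r_jX_j\mathbf 1_{\mathcal E}]=\sqrt\alpha\,\mathbb E[t_j(X_j-m_j)]=\sqrt\alpha\,\mathbb E\big[|X_j-m_j|\mathbf 1_{\mathcal E}\big]. \tag{6}$$

The density of $(v,r_{\le k})$ with respect to the product of its marginals is $\prod_{j\le k}(1+\sqrt\alpha\,r_jt_j)$. Thus
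$$I(v;r_{\le k})=\sum_{j\le k}\mathbb E\log(1+\sqrt\alpha\,r_jt_j)\le\sum_{j\le k}\sqrt\alpha\,\mathbb E[r_jt_j]=\alpha\sum_{j\le k}\mathbb Et_j^2\le\alpha k .$$
The vector $(m_1,\dots,m_k)$ is a function of $r_{\le k}$, so Definition 2.2 applies to it. With probability at least $p/2$, both $\mathcal E$ and $\sum_{j\le k}|X_j-m_j|>\rho k$ hold. By (6),
$$\sum_{j\le k}\mathbb E[r_jX_j\mathbf 1_{\mathcal E}]\ge\tfrac12p\rho\sqrt\alpha\,k=2sk\qquad\text{for every }k .$$
Summation by parts now gives
$$\big\langle W,\mathbb E[bv^\top\mathbf 1_{\mathcal E}]\big\rangle=\sum_k(\lambda_k-\lambda_{k+1})\sum_{j\le k}\mathbb E[r_jX_j\mathbf 1_{\mathcal E}]\ge2s\sum_k\lambda_k .$$
This is (5). ∎

### D.7 Proof of Proposition 3.3

Put $R=64/s^2$, $\alpha=s^2/(32R^2)$ and $\rho=s^2/(16R)$. Take orthonormal $e_1,\dots,e_k$ and a random $a$ with $I(v;a)\le\alpha k$. Make $a$ independent of $z$ given $v$.

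Let $X$ and $\zeta$ be the coordinate vectors of $v$ and $z$ along the $e_j$. Let $\bar X$ and $\bar a$ be $X$ and $a$ clipped coordinatewise to $[-R,R]$.

We have $\mathbb E\langle\zeta,X\rangle=sk$. Since $\mathbb E\zeta_j^4\le16$, Hölder's inequality gives
$$|\mathbb E\zeta_j(X_j-\bar X_j)|\le2\Pr(|X_j|>R)^{1/4}\le s/4 .$$
Applying (DV) to $\lambda\langle\zeta,\bar a\rangle$ and optimizing over $\lambda$ gives $\mathbb E\langle\zeta,\bar a\rangle\le Rk\sqrt{2\alpha}=sk/4$.

Hence $\mathbb E\langle\zeta,\bar X-\bar a\rangle\ge sk/2$. By Cauchy–Schwarz and $\mathbb E\|\zeta\|^2\le k$,
$$s^2k/4\le\mathbb E\|\bar X-\bar a\|^2\le2R\rho k+4R^2k\Pr(\|X-a\|_1>\rho k).$$
The last probability is therefore at least $s^2/(32R^2)=2^{-17}s^6$. ∎

### D.8 Proof of Theorem 3.4 and Corollary 3.5

Take $\mathcal E,\Gamma,\tau$ from Lemma C.2. Couple each $v_i$ independently with a vector $b_i$ as in Theorem 3.2, and define
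$$z_i^\circ=b_i\mathbf 1_{\mathcal E}(v_i)/s,\qquad y_i=\Gamma^{-1/2}v_i\mathbf 1_{\mathcal E}(v_i).$$
These vectors are used only in the analysis.

Replacing vectors by zero cannot increase $M$. So Lemma C.3 gives $M(Z^\circ)\le3\sqrt q/s$.

We have $\mathbb Eyy^\top=I$ and $\|y\|^2\le\tau$. By (MB), $P_Nyy^\top\succeq I/2$, and hence $\hat\Sigma\succeq\Gamma/2\succ0$. Also
$$P_Nz^\circ v^\top-I=s^{-1}(P_Nby^\top-\mathbb Eby^\top)\,\Gamma^{1/2}.$$
Applying (MB) to $(b,y)$ gives
$$\big\|(P_Nz^\circ v^\top-I)\hat\Sigma^{-1/2}\big\|_{\rm op}\le\frac Cs\sqrt{\frac{\tau\log(2d)}N}\le\frac Cs\Big(\frac dN\Big)^{1/4}.$$
The last step uses $N\ge\tau^2\log^2(2d)/d$.

With probability $0.97$ over the pool, the computed instruments therefore satisfy $\Phi(Z)\le2\Phi(Z^\circ)\le C\sqrt q/s$. Given the pool, they are independent of $S$ and the labels. Theorem 3.1 now proves Theorem 3.4.

For the corollary, the KL divergence is the Bregman divergence of the log-partition function. The Hessian of that function is $\mathrm{Cov}_{\pi_\theta(\cdot\mid x)}\psi$. So the divergence is at most $\frac12\lambda_x\|\hat\theta-\theta^\star\|^2$. ∎

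### D.9 Proof of Proposition 3.6

Apply Lewis-weight sampling (Cohen and Peng, 2015) to the rows $(v_i,1)$. In polynomial time and with probability $0.99$, it returns $m\le Cd\log(2d)$ pairs and weights $w_j>0$ such that $\sum_jw_j|\langle u,v_j\rangle+t|$ is within a factor of 2 of $P_N|\langle u,v\rangle+t|$ for all $u,t$. In particular $\sum_jw_j\le2$.

Request $\lceil nw_j\rceil$ labels for pair $j$, which is at most $3n$ in total. Let $\hat t_j$ be the logit of the observed frequency, clipped to $[-B,B]$. This is a $C_B$-Lipschitz function of the frequency.

In the $w$-weighted $\ell_1$ norm, the flips change the frequencies by at most $K/n$. The sampling error has mean at most $\sum_j\sqrt{w_j/n}\le\sqrt{2m/n}$.

Let $\hat\theta$ minimize $\sum_jw_j|\hat t_j-\langle\theta,v_j\rangle|$, which is a linear program. Then
$$\sum_jw_j|\langle\hat\theta-\theta^\star,v_j\rangle|\le2\sum_jw_j|\hat t_j-\langle\theta^\star,v_j\rangle|.$$
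Markov's inequality and the factor-2 equivalence finish the proof. ∎

## E Lower Bounds: Proofs

### E.1 Proof of Proposition 4.1

Let $\theta'$ minimize over $\Theta$ the function
$$D(\theta)=\sup_u\big|P_S(\tilde o-\sigma(\langle\theta,v\rangle))\,\mathrm{sign}\langle u,v\rangle\big| .$$
Halfspaces have VC dimension $O(d)$, so $D(\theta^\star)\le C\bar\varepsilon$ with probability $0.95$. Choosing $u=\theta'-\theta^\star$ gives
$$\sigma'(B)\,P_S|\langle u,v\rangle|\le D(\theta')+D(\theta^\star)\le C\bar\varepsilon .$$
By the VC bound for slabs, with probability $0.95$ every $u\ne0$ has $|\langle u,v_i\rangle|>\rho\|u\|$ on at least a $p/2$ fraction of $S$. Combining the two bounds proves the claim. ∎

### E.2 Proof of Theorem 4.2

Let $v=g+\sqrt d\,\xi e_J$. Here $g$, $\xi$ and $J$ are independent and uniform on $[-1,1]^d$, $\{\pm1\}$ and $[d]$, and $e_j$ denotes the standard basis. Then $\|v\|\le2\sqrt d$, so we may take $\beta=\sqrt d$.

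A vector with independent coordinates of density at most 1 has $k$-dimensional marginal densities at most $C^k$ (Rudelson and Vershynin, 2015). So $v$ is $(c,c,c)$-spread by Lemma 2.3(b).

With probability $0.9$, every class $S_j=\{i\in S:J_i=j\}$ has at most $\varepsilon n$ members. Some class has total weight $W\ge1/d$. Consider the two attacks that set $\tilde o_i=(1\pm\xi_i)/2$ on this class.

Their objectives differ by a linear function with gradient $\Delta=\sum_{i\in S_j}w_i\xi_iv_i$. Since $d\ge4$,
$$\Delta_j\ge W\sqrt d/2,\qquad\|\Delta\|\le2W\sqrt d .$$
Let $\theta^\pm$ be minimizers of the two objectives, and put $u=\theta^+-\theta^-$. Then $Hu=\Delta$, where $H\succeq0$ is their common Hessian averaged along the segment. Moreover,
$$H_{jj}\le(1+4Wd)/4+\lambda\le2Wd(1+\lambda).$$
By Cauchy–Schwarz, $\Delta_j^2\le H_{jj}\,u^\top Hu\le H_{jj}\|\Delta\|\|u\|$. Therefore $\|u\|\ge1/(16(1+\lambda)\sqrt d)$.

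This holds for every pair of minimizers. So for one of the two attacks, all minimizers have at least half this norm. Finally, use $d\le3/\varepsilon$. ∎

### E.3 Proof of Theorem 4.3

We use one elementary fact twice. Any prescribed values of $\int_{-1}^1R(x)x^j\,dx$ for $0\le j\le q+1$ are attained by a unique polynomial $R$ of degree at most $q+1$. Its supremum on $[-1,1]$ is at most $C_q$ times the largest prescribed absolute value.

*Features.* Let $\varphi$ be the standard normal density, and put $L=c_1\varepsilon^{-1/q}\ge1$. Consider the even function
$$\big((1-\varepsilon)\varphi(t)+\varepsilon/(2L)\big)\mathbf 1_{|t|\le L}.$$
Its moments of orders $0,\dots,q+1$ are within $C_q(\varepsilon+c_1^q+e^{-L^2/4})$ of the Gaussian moments. Choose $c_1$ small and then $\varepsilon$ small. An even polynomial on $[-1,1]$, bounded by $0.1$, then cancels these differences.

The result is an even density $f$ on $[-L,L]$ that matches the first $q+1$ Gaussian moments and satisfies $\varepsilon/(2L)\le f\le1$. For a unit vector $u$, let $t=\langle u,v\rangle$ have density $f$, and let $v$ be an independent standard Gaussian on $u^\perp$.

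*Labels.* Put $\theta^\star=\gamma u$ with $\gamma=c_2\varepsilon L$. The logits are at most $\gamma L\le1$ in absolute value. The signed label $2o-1$ has conditional mean $\eta(t)=\tanh(\gamma t/2)$.

The numbers $a_j=\int\eta\,t^jf$ satisfy $a_0=0$ and $|a_j|\le\gamma L^{j-1}/2$. For small $c_2$, there is thus a polynomial $R$ with $|R|\le1/2$ on $[-1,1]$ and $\frac12\int_{-1}^1Rx^j=a_j/(\varepsilon L^j)$ for $j\le q+1$.

The attacker changes the conditional mean to
$$\tilde\eta(t)=\eta(t)-\frac{\varepsilon R(t/L)}{2Lf(t)}\in[-1,1].$$
This needs flip probability $\frac12\int|\eta-\tilde\eta|f\le\varepsilon/4$. It ensures $\int\tilde\eta\,t^jf=0$ for all $j\le q+1$.

*Correlations.* Let $Q_0$ be the law of a standard Gaussian with an independent fair label. The attacked law has density
$$1+r_u=\frac{f(t)}{\varphi(t)}\big(1+(2\tilde o-1)\tilde\eta(t)\big)$$
with respect to $Q_0$. For each label value, the Hermite expansion of $r_u$ in $t$ has no terms of degree below $q+2$. Hence
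$$|\langle r_u,r_{u'}\rangle_{Q_0}|\le\chi\,|\langle u,u'\rangle|^{q+2},$$
where $\chi=\|r_u\|_{Q_0}^2$ depends only on $q$ and $\varepsilon$.

Random choice gives a set $U$ of $e^{cd^{2\nu}}$ unit vectors with pairwise inner products at most $d^{\nu-1/2}$ in absolute value. Put $\kappa=d^{(\nu-1/2)(q+2)}$ and $m=d^{q/2+1-\delta}$, so that $\kappa=d^{-\delta/2}/m$.

Let $F$ be a query with mean $\mu_0$ and variance $V\le\mu_0(1-\mu_0)$ under $Q_0$. Let $U_F$ be the set of $u\in U$ with $|\langle F,r_u\rangle|>\sqrt{2\chi\kappa V}$. If $U_F$ is nonempty, summing the $r_u$ with suitable signs and applying Cauchy–Schwarz gives
$$2\chi\kappa|U_F|^2<\chi|U_F|+\chi\kappa|U_F|^2 .$$
So $|U_F|<1/\kappa$.

*Bounded features.* Condition the Gaussian part of $v$ to have norm at most $1.5\sqrt d$. This changes the law by $e^{-cd}$ in total variation and ensures $\|v\|\le2\sqrt d$. As in Appendix E.2, the marginal densities are at most $C^k$, so the instance is $(c,c,c)$-spread.

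*The oracle.* Let $u\notin U_F$. Let $\mu$ be the true mean of $F$, and put $\Delta=|\mu-\mu_0|$. For large $d$,
$$\Delta\le\sqrt{\mu_0(1-\mu_0)/(8m)}+1/(2m).$$
If $\Delta>1/m$, this implies
$$2m\Delta^2\le\mu_0(1-\mu_0)\le\mu(1-\mu)+\Delta\le\mu(1-\mu)+m\Delta^2 .$$
In either case $\mu_0$ is a valid answer. Let the oracle return $\mu_0$ whenever it is valid.

Fix the algorithm's randomness. For all but $e^{d^\nu}/\kappa=o(|U|)$ vectors $u$, it sees the same answers and returns the same output. The parameters $\gamma u$ are at least $\gamma$ apart, so that output is closer than $\gamma/2$ to at most one of them. Averaging over $u$ and the randomness proves the theorem, since $\gamma=c_1c_2\varepsilon^{1-1/q}$. ∎

### E.4 Proof of Proposition 4.4

By Kashin (1977), $\mathbb R^m$ has two orthonormal bases with the following property. If $y$ is uniform on their $4m$ signed elements, scaled by $\sqrt m$, then $\mathbb E|\langle u,y\rangle|\ge c\|u\|$ for all $u$. Let $v$ concatenate $d/m$ independent copies of $y$. This vector is isotropic.

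Khintchine's and Jensen's inequalities give $\mathbb E|\langle e,v\rangle|\ge c$ for every unit $e$. By symmetry and the Paley–Zygmund inequality, the hypothesis of Lemma 2.3(c) holds with absolute constants. As in the proof of that part, the function $F=\sum_{j\le k}|\langle e_j,v\rangle-a_j|$ satisfies $\Pr(F\le ck)\le e^{-c}$.

The function $F$ is convex and $\sqrt k$-Lipschitz in $v$, and $\mathbb EF\ge ck$. The blocks of $v$ are independent and have diameter $2\sqrt m$. Talagrand's (1995) convex concentration inequality therefore gives
$$\Pr(|F-\mathrm{med}\,F|\ge t)\le4e^{-t^2/(16km)}.$$
For $k\ge Cm$, it follows that $\Pr(F\le c'k)\le4e^{-c'k/m}$.

Together the two bounds give $\Pr(F\le c''k)\le e^{-c''-c''k/m}$ for all $k$. Lemma 2.3(a) yields the spread parameters.

Finally, suppose $\mathbb Ezv^\top=I$. The first blocks of $z$ and $v$ satisfy $\mathbb E\langle z^{(1)},v^{(1)}\rangle=m$. Some atom $y$ therefore has $\langle\mathbb E[z^{(1)}\mid v^{(1)}=y],y\rangle\ge m$. Since $\|y\|=\sqrt m$, the event $\mathcal A=\{v^{(1)}=y\}$ has the required properties. ∎
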